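# On leak isolation in parallel pipe networks: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one of several parallel pipes leaks, a single measurement of heads and flows at the two junctions does not reveal which pipe it is. Molnö and Sandberg considered proportional, differentiable head loss functions and a state with zero head difference and non-zero pipe resistances. They determined exactly when a pressure perturbation rejects a wrong pipe to first order. We give a short proof of their theorem. Once the leak-free flow is subtracted, the residual is the difference of two values of one explicit function, and the theorem follows from one partial derivative. The same identity yields their impossibility results for identical pipes and for linear pipes. It also gives local isolation for power laws with a common exponent greater than one and distinct coefficients. Throughout, we assume one leak, steady states, known head loss functions and exact measurements.

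## 1 Introduction

Leaks in water networks are costly, and buried pipes are hard to inspect. It is therefore attractive to locate leaks from pressure and flow sensors. Steady-state models have long been used for this purpose, for example through inverse problems [6], sensitivity analysis [5] and model invalidation [7]. A question underlying all such methods is whether the data determine the leak at all.

Lindström et al. [2] gave a formula for the leak position in a single pipe and a localization procedure for trees. Molnö and Sandberg [3] studied parallel pipes, where one measurement leaves a plausible leak position in every pipe. Their main positive result, the theorem in Section 4 of [3], concerns proportional head loss functions at zero head difference. It expresses the differential of the residual of a wrong pipe as a product. One factor measures how different the two pipes are, and the other measures nonlinearity.

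The proof in [3], which is the only earlier one we know of, differentiates first and uses proportionality afterwards. It obtains two sensitivities for each leak hypothesis by implicit differentiation. It then combines them using two identities between resistance ratios and the derivatives of the network admittances. We use proportionality before differentiating. The two hypotheses are then described by the same function, and none of these intermediate results is needed.

The model, the residual and the statements of Theorem 1 and Corollary 1 are due to [3]. Our contributions are the following.

1. For two pipes with proportional head loss functions, we derive an exact identity for the residual, valid in every steady state (Lemma 1).
2. We deduce the theorem of Molnö and Sandberg, with no added hypotheses, by one application of the chain rule (Theorem 1).
3. From the same identity we recover their results on identical and linear pipes (Corollary 1). For continuously differentiable head loss functions we also treat small finite perturbations (Corollary 2). This covers the quadratic law, for which the formula in Theorem 1 is undefined.

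Section 2 describes the model. Section 3 gives the identity and Section 4 proves the theorem. Section 5 contains the two corollaries. No proof relies on a cited result.

## 2 Parallel pipes model and leak candidates

An inlet and an outlet are joined by $n$ pipes. A *data point* consists of the head difference $\Delta h=h_{\rm in}-h_{\rm out}$, the inflow $q_{\rm in}$ and the outflow $q_{\rm out}$. Pipe $j$ has a known head loss function $U_j$. As in [3], each $U_j$ is a strictly increasing bijection of $\mathbb R$ with $U_j(0)=0$. In particular, $U_j$ and $U_j^{-1}$ are continuous.

An intact pipe $l$ carries the flow $U_l^{-1}(\Delta h)$. If all pipes other than $j$ are intact, they together carry

$$G_{-j}:=\sum_{l\ne j}U_l^{-1}(\Delta h).$$

A leak in pipe $j$ at relative position $y\in(0,1)$ thus explains a data point precisely when

$$\Delta h=y\,U_j(q_{\rm in}-G_{-j})+(1-y)\,U_j(q_{\rm out}-G_{-j}).\tag{1}$$

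We then call $y$ a *leak candidate* in pipe $j$. The true leak is in pipe $k$ at position $x\in(0,1)$, so every data point satisfies (1) with $(j,y)=(k,x)$.

If $q_{\rm in}\ne q_{\rm out}$, the right side of (1) is affine in $y$ with non-zero slope. Each pipe then has at most one candidate, which we denote by $x_j$. In particular, $x_k=x$.

Solving (1) for the outflow gives the prediction

$$\hat q_{\rm out}(j,y):=U_j^{-1}\!\left[\frac{\Delta h-y\,U_j(q_{\rm in}-G_{-j})}{1-y}\right]+G_{-j}.\tag{2}$$

The *residual* is

$$\bar r_j(y):=q_{\rm out}-\hat q_{\rm out}(j,y),$$

and it vanishes exactly when (1) holds. Following [3], we take $\Delta h$ and $q_{\rm in}$ as independent variables, with differentials $dh$ and $dq_{\rm in}$. The measured outflow is then $q_{\rm out}=\hat q_{\rm out}(k,x)$.

**Problem 1.** Let $x_i$ be the candidate in a pipe $i\neq k$ at a nominal data point. Keeping $x_i$ fixed, decide whether a perturbation of the data point makes $\bar r_i(x_i)$ non-zero, so that pipe $i$ can be rejected.

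## 3 Preliminary result on the residual

We measure flows relative to a network without a leak. Let

$$w_j:=U_j^{-1}(\Delta h),\qquad G:=\sum_{j=1}^n w_j,\qquad s:=q_{\rm in}-G.$$

The excess inflow $s$ does not depend on which pipe is suspected.

**Lemma 1.** *Suppose that $U_k=cU_i$ for a constant $c\neq0$. Write $U:=U_i$ and*

$$T(s,w):=U^{-1}\!\left[\frac{U(w)-x\,U(s+w)}{1-x}\right]-w.\tag{3}$$

*Then, at every data point, $q_{\rm out}=G+T(s,w_k)$ and*

$$\bar r_i(x)=T(s,w_k)-T(s,w_i).\tag{4}$$

**Proof.** Substituting $\Delta h=U_j(w_j)$ and $G_{-j}=G-w_j$ in (2) gives

$$\hat q_{\rm out}(j,x)=G+U_j^{-1}\!\left[\frac{U_j(w_j)-x\,U_j(s+w_j)}{1-x}\right]-w_j .$$

For $j=i$, this is $G+T(s,w_i)$. For $j=k$, it is $G+T(s,w_k)$, because $U_k^{-1}(cz)=U^{-1}(z)$. Subtracting gives (4). ∎

**Remark 1.** Both ingredients are familiar. Comparing measurements with a leak-free model is standard in leak localization, see for example [5]. Moreover, (1) says that $w_j$ is a weighted quasi-arithmetic mean, generated by $U_j$, of the flows on the two sides of the leak. The cancellation of $c$ is the classical fact that rescaling the generator leaves such a mean unchanged [1, Chapter III]. In [3], this cancellation is used at the nominal state to show that $x_i=x$.

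## 4 Conditions for leak isolation

At a nominal data point with $\Delta h=0$, the section resistances and the zero-flow resistance of pipe $j$ are

$$R_{{\rm in},j}:=x_jU_j'(q_{\rm in}),\qquad R_{{\rm out},j}:=(1-x_j)U_j'(q_{\rm out}),\qquad R_{0,j}:=U_j'(0).$$

The statement below spells out two assumptions that the theorem in [3] takes from its context. The leak must be active for $x_i$ to be defined, and the derivatives in (5) must exist and give non-zero denominators.

**Theorem 1** (Molnö and Sandberg [3]). *Suppose that $U_k=c_jU_j$, with constants $c_j\ne0$, for all $j\ne k$. Consider a nominal data point with $\Delta h=0$ and $q_{\rm in}\ne q_{\rm out}$. Assume that $U_k$ is differentiable at $0$, $q_{\rm in}$ and $q_{\rm out}$, with non-zero derivative at $0$ and $q_{\rm out}$. Then every pipe $i\ne k$ has the candidate $x_i=x$, and the differential of $\bar r_i=\bar r_i(x_i)$ at the nominal point is*

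$$d\bar r_i=\left(\frac1{R_{{\rm out},k}}-\frac1{R_{{\rm out},i}}\right)\left(1-\frac{R_{{\rm in},i}+R_{{\rm out},i}}{R_{0,i}}\right)dh.\tag{5}$$

*Consequently, $d\bar r_i\ne0$ for every $dh\ne0$ if and only if both of the following hold:*

1. *$R_{{\rm out},i}\ne R_{{\rm out},k}$;*
2. *$R_{{\rm in},i}+R_{{\rm out},i}\ne R_{0,i}$.*

**Proof.** At the nominal point all $w_j$ vanish and $s=q_{\rm in}$. Lemma 1 therefore gives $T(q_{\rm in},0)=q_{\rm out}$ and $\bar r_i(x)=0$. Hence $x_i=x$.

By the assumptions on the derivatives, $s$ and all $w_j$ are differentiable at the nominal point, and $T$ is differentiable at $(q_{\rm in},0)$. Both terms of (4) are differentiated at this same point, so their $ds$ terms cancel:

$$d\bar r_i=\frac{\partial T}{\partial w}(q_{\rm in},0)\,(dw_k-dw_i).$$

From (3),

$$\frac{\partial T}{\partial w}(q_{\rm in},0)=\frac{U'(0)-xU'(q_{\rm in})}{(1-x)U'(q_{\rm out})}-1=\frac{R_{0,i}-R_{{\rm in},i}-R_{{\rm out},i}}{R_{{\rm out},i}}.\tag{6}$$

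From $w_k=U^{-1}(\Delta h/c_i)$ and $w_i=U^{-1}(\Delta h)$,

$$dw_k-dw_i=\left(\frac1{c_i}-1\right)\frac{dh}{R_{0,i}}.\tag{7}$$

Since $R_{{\rm out},k}=c_iR_{{\rm out},i}$, the product of (6) and (7) is (5). Conditions 1 and 2 say that neither bracket in (5) vanishes. ∎

The proof also explains the two conditions. The first, which is equivalent to $c_i\ne1$, says that a head difference separates $w_k$ from $w_i$. The second says that $T$ responds to this separation to first order.

**Example 1.** Take two pipes with $U_i(q)=q+q|q|$, $U_k=2U_i$ and $x=1/4$. The data point $(\Delta h,q_{\rm in},q_{\rm out})=(0,2,-1)$ satisfies (1). Here $R_{{\rm in},i}=5/4$, $R_{{\rm out},i}=9/4$ and $R_{0,i}=1$. The expressions (6) and (7) equal $-10/9$ and $-dh/2$, so $d\bar r_i=\tfrac59\,dh$.

**Remark 2.** Nonlinearity alone does not imply condition 2. Suppose that $U(q)=e^q-1$ on an open interval containing $0$, $q_{\rm in}$ and $q_{\rm out}$. Then $U'=U+1$ there, and (1) gives $R_{{\rm in},i}+R_{{\rm out},i}=1=R_{0,i}$. This reflects the translation invariance of exponential means [4].

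## 5 Two impossible cases and finite perturbations

Lemma 1 involves only pipes $i$ and $k$. In this section, the other head loss functions need only satisfy the assumptions of Section 2.

### 5.1 Identical pipes and linear head loss

The difference (4) vanishes if $w_i=w_k$, and also if $T$ does not depend on $w$. These observations give the two impossible cases in Sections 5.1 and 5.2 of [3].

**Corollary 1** (Molnö and Sandberg [3]). *If $U_i=U_k$, or if $U_i$ and $U_k$ are both linear, then $x$ is a leak candidate in pipe $i$ at every data point.*

**Proof.** Lemma 1 applies in both cases. In the first, $w_i=w_k$. In the second, $T(s,w)=-xs/(1-x)$. Either way, (4) gives $\bar r_i(x)\equiv0$. ∎

### 5.2 Isolation from two data points

Theorem 1 is a first-order statement, and (5) requires $R_{0,i}\ne0$. Since (4) is exact, it also gives a result for finite perturbations in which $R_{0,i}=0$ is allowed.

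**Corollary 2.** *Suppose that $U_k=cU_i$ with $c\ne1$, and that $U_i$ is continuously differentiable. Consider a nominal data point with $\Delta h=0$, $q_{\rm in}\ne q_{\rm out}$, $U_i'(q_{\rm out})\ne0$ and $R_{{\rm in},i}+R_{{\rm out},i}\ne R_{0,i}$. Then this point, together with any sufficiently close data point having $\Delta h\ne0$, excludes every leak position in pipe $i$.*

**Proof.** As before, (4) shows that the only candidate in pipe $i$ at the nominal point is $x$. The derivative $\partial T/\partial w$ is continuous near $(q_{\rm in},0)$. It is non-zero at that point by (6), whose derivation did not use $R_{0,i}\neq0$. Hence $T$ is strictly monotone in $w$ on a rectangle around $(q_{\rm in},0)$.

For data points close to the nominal one, $(s,w_i)$ and $(s,w_k)$ lie in this rectangle by continuity. By (4),

$$\bar r_i(x)=0\iff w_k=w_i\iff \Delta h/c=\Delta h\iff\Delta h=0.$$

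A close data point with $\Delta h\neq0$ therefore excludes $x$ as well. ∎

**Example 2.** Let $U_j(q)=\kappa_j|q|^{\gamma-1}q$ with $\kappa_j>0$ and $\gamma>1$. This includes the quadratic law ($\gamma=2$) and the Hazen–Williams law ($\gamma=1.852$). Here $R_{0,i}=0$, so (5) is undefined.

At a nominal point with $\Delta h=0$ and $q_{\rm in}\ne q_{\rm out}$, we have $q_{\rm out}\ne0$, since otherwise (1) would force $q_{\rm in}=0$. Thus $R_{{\rm out},i}>0$ and $R_{{\rm in},i}+R_{{\rm out},i}>R_{0,i}$. By Corollary 2, one further sufficiently close data point with $\Delta h\ne0$ rejects every pipe with $\kappa_i\ne\kappa_k$. By Corollary 1, no data can reject a pipe with $\kappa_i=\kappa_k$.

## 6 Conclusions

For two pipes with proportional head loss functions, the residual at the true relative leak position is $T(s,w_k)-T(s,w_i)$ for one explicit function $T$. Differentiating this identity at zero head difference proves the isolation theorem of Molnö and Sandberg. The identity also gives their two impossible cases and a local two-point isolation result that includes power laws. It does not apply to non-proportional pipes, for which the general sensitivity analysis of [3] is still needed.
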